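# OPTIMAL A POSTERIORI ERROR MAJORANTS FOR VARIATIONAL PROBLEMS WITH CONVEX INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repin's estimate for the problem $\inf_v\{F(v)+G(\Lambda v)\}$ bounds one error measure, the forcing functional of a uniformly convex $G$, by the duality gap. We extend it to a majorant for arbitrary error measures. The main result concerns convex integral functionals whose principal part has growth of order $\alpha\in(1,\infty)$, and integral error measures of at most the same growth. Suppose that finite-dimensional primal and dual trial spaces contain a pair with finite gap but no exact solution pair. Then the infimum of the majorant over these spaces equals the supremum of the error measure over all problems that share the integrand and the trial spaces. Thus no better guaranteed bound follows from this information. If the principal part is strictly convex, the infimum over all admissible pairs gives the norm of the error exactly. For the $\alpha$-Laplacian, approximations with gap $\varepsilon^2$ for two suitably perturbed loads enclose a linear output in an interval of length $o(\varepsilon)$. This needs no further assumption if $\alpha\le2$, and a weighted integrability condition on the output if $\alpha>2$.

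## 1. INTRODUCTION

This paper deals with guaranteed error bounds for the problem of finding $u\in V$ such that

$$J(u)=\inf_{v\in V}J(v),\qquad J(v)=F(v)+G(\Lambda v).\tag{1.1}$$

Here $V$ and $Y$ are reflexive Banach spaces, $\Lambda:V\to Y$ is linear and bounded, and $F$, $G$ are proper, convex and lower semicontinuous. Let $v$ approximate $u$, and put $e=v-u$. Repin [16, Theorem 2.2] proved that

$$2\Phi(\Lambda e)\le F(v)+G(\Lambda v)+F^*(-\Lambda^*q)+G^*(q)\qquad\forall q\in Y^*,\tag{1.2}$$

provided that $G$ is uniformly convex, with forcing functional $\Phi$, on a ball containing $\Lambda u$ and $\Lambda v$. The right-hand side is the *duality gap*. The results closest to (1.2) form three groups:

- (A) error identities,
- (B) estimates in a prescribed norm,
- (C) bounds for outputs (quantities of interest).

In group (A), the gap is identified with a sum of Bregman distances of the primal and dual errors [14, 3, 10]. This is exact, but only for that particular measure. Estimates (B) pass to a norm through a modulus of convexity or monotonicity [16, 4], and this step generally loses sharpness. Group (C) is well developed for linear problems [15, 11, 19], where the hypercircle gives bounds of the order of the squared energy norm of the error. For nonlinear problems, the closest results known to us are the bivariational bounds of Barnsley and Robinson [2], the strict bounds of Ladevèze [13], and enclosures based on a certified linearization [12].

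We ask for the *best* bound on a given error measure that follows from given primal and dual trial functions. For integral functionals satisfying Assumption 1 below, the answer is obtained by minimizing

$$\mathcal M_\psi(\lambda,w,q)=\int_\Omega\ \sup_{\xi,\ \eta\in\partial g(x,\xi)}\big\{\psi(x,\xi,\eta)-\lambda(\eta-q)\cdot(\xi-\Lambda w)\big\}\,dx.\tag{1.3}$$

Here $g$ is the energy density, $\psi$ is the density of the error measure, $\lambda$ is a number, and $(w,q)$ is a trial pair with $q$ equilibrated. The density $\psi$ must obey a growth condition, but it need be neither convex nor nonnegative. We prove three properties of (1.3) which, to our knowledge, are new.

1. *Optimality* (Theorem 2.2). Let the finite-dimensional trial spaces contain a pair with finite gap and no exact pair. Then no bound that uses only $g$, $\psi$ and these spaces is smaller than the infimum of (1.3). Neither smoothness nor strict convexity is assumed.
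2. *Exactness* (Theorem 2.3). If the principal part of $g$ is strictly convex, minimization over all admissible pairs returns the norm of the error itself.
3. *A gain in order* (Theorem 2.4). For the $\alpha$-Laplacian, linear outputs are enclosed with accuracy $o(\mathrm{gap}^{1/2})$, where the gap refers to two perturbed loads. For $\alpha>2$ the output must satisfy (2.17). No regularity of the solution is assumed.

Several ingredients are known. For $\psi=0$ and $\lambda=1$, the integrand in (1.3) is the gap of Fitzpatrick's function [9]. Adding a vanishing integral and then optimizing pointwise is the principle of pointwise dual relaxation [5]. The use of Lyapunov's theorem to obtain multipliers for nonconvex integral problems is classical [1]. Our notion of optimality is modeled on that of Golomb and Weinberger [11] in the linear theory.

Section 2 contains the general results. Section 3 treats examples, and includes a convergence rate with a matching lower bound. Section 4 compares (1.3) with the methods (A)–(C).

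## 2. OPTIMAL DUALITY ERROR ESTIMATES

**2.1. Preliminaries.** Let $H$ be proper, convex and lower semicontinuous, with conjugate $H^*$. We identify $\partial H$ with its graph and set

$$D_H(\zeta,\zeta^*):=H(\zeta)+H^*(\zeta^*)-\langle\zeta^*,\zeta\rangle,\qquad P_H(\zeta,\zeta^*):=\sup_{(\xi,\eta)\in\partial H}\langle\zeta^*-\eta,\xi-\zeta\rangle .$$

The function $D_H$ is nonnegative and vanishes exactly on $\partial H$. If $D_H(\zeta,\zeta^*)<\infty$ and $(\xi,\eta)\in\partial H$, expanding the definitions gives

$$\langle\zeta^*-\eta,\xi-\zeta\rangle=D_H(\zeta,\zeta^*)-D_H(\zeta,\eta)-D_H(\xi,\zeta^*).\tag{2.1}$$

In particular, $P_H\le D_H$.

We call $(u,\sigma)\in V\times Y^*$ a *solution pair* of (1.1) if $\sigma\in\partial G(\Lambda u)$ and $-\Lambda^*\sigma\in\partial F(u)$. Such a pair exists under the assumptions of [16], where $\sigma$ is denoted by $-p^*$; see [8].

**2.2. The general estimate.**

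**Theorem 2.1.** *Let $(u,\sigma)$ be a solution pair and let $\Psi:Y\times Y^*\to\mathbb R$ be any function. For all $\lambda>0$, $w\in V$ and $q\in Y^*$,*

$$\Psi(\Lambda u,\sigma)\le\sup_{(\xi,\eta)\in\partial G}\big\{\Psi(\xi,\eta)-\lambda\langle\eta-q,\xi-\Lambda w\rangle\big\}+\lambda P_F(w,-\Lambda^*q).\tag{2.2}$$

*If $\Psi(\xi,\eta)\le D_G(\Lambda w,\eta)+D_G(\xi,q)$ on $\partial G$, then for $\lambda=1$ the right-hand side does not exceed the duality gap of $(w,q)$.*

*Proof.* Since $(u,-\Lambda^*\sigma)\in\partial F$, we have $\langle\sigma-q,\Lambda(u-w)\rangle\le P_F(w,-\Lambda^*q)$. Taking $(\xi,\eta)=(\Lambda u,\sigma)$ in the supremum proves (2.2). The gap equals $D_G(\Lambda w,q)+D_F(w,-\Lambda^*q)$, so the second assertion follows from (2.1). □

*Remark 2.1.* Theorem 2.1 contains (1.2). Let $\xi$ and $\Lambda v$ lie in the ball of uniform convexity, and let $\eta\in\partial G(\xi)$. Then

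$$G(\xi)+\tfrac12\langle\eta,\Lambda v-\xi\rangle\le G\big(\tfrac{\xi+\Lambda v}2\big)\le\tfrac12\big(G(\xi)+G(\Lambda v)\big)-\Phi(\Lambda v-\xi),$$

so $2\Phi(\Lambda v-\xi)\le D_G(\Lambda v,\eta)$. It remains to take $w=v$, with $\Psi=2\Phi(\Lambda v-\xi)$ in the ball and $\Psi=0$ outside it.

The estimate (2.2) is elementary. We now show that for integral functionals it can be evaluated pointwise and that it loses no information.

**2.3. Problems with integral functionals.** Let $(\Omega,dx)$ be a complete, finite, nonatomic measure space. Let $1<\alpha<\infty$, $\alpha^*=\alpha/(\alpha-1)$, $Y=L^\alpha(\Omega,\mathbb R^n)$ and $l\in V^*$.

**Problem $\mathcal P$.** Minimize $J(v)=G(\Lambda v)-\langle l,v\rangle$ over $V$, where $G(\xi)=\int_\Omega g(x,\xi)\,dx$.

**Assumption 1.** There is a splitting $\xi=(\xi_1,\xi_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, $\Lambda=(\Lambda_1,\Lambda_2)$, with $n_1\ge1$ and $n_2\ge0$, such that $g=g_1(x,\xi_1)+g_2(x,\xi_2)$. Both terms are proper convex normal integrands, and

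$$c_1|\xi_1|^\alpha-m(x)\le g_1(x,\xi_1)\le c_2|\xi_1|^\alpha+m(x),\qquad\|\Lambda_1v\|\ge c_0\|v\|_V,\tag{2.3}$$

with $c_i>0$ and $0\le m\in L^1(\Omega)$. The range of $\Lambda_2$ is dense in $L^\alpha(\Omega,\mathbb R^{n_2})$. Finally, $G$ is proper and lower semicontinuous, and a solution pair $(u,\sigma)$ exists.

We call $g_1$ the *principal part*. The term $g_2$ represents a nonlinear functional $F$ and may take the value $+\infty$. If $n_2=0$, the last sentence of the assumption follows from (2.3).

Let $\Gamma_x=\Gamma_x^1\times\Gamma_x^2$ be the graph of $\partial g(x,\cdot)$. We use the following standard facts [17].

- The graph $\partial G$ consists of the pairs in $Y\times Y^*$ with values in $\Gamma_x$ a.e., and $D_G=\int_\Omega D_g\,dx$.
- For each $\zeta\in\mathbb R^n$, exactly one point of $\Gamma_x$ satisfies $\xi+\eta=\zeta$. This *Minty point* is measurable in $x$, and $\xi-\eta$ is a 1-Lipschitz function of $\zeta$.

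Every $\xi_1\in\mathbb R^{n_1}$ occurs in $\Gamma^1_x$. On this graph, (2.3) gives

$$\xi_1\cdot\eta_1=g_1(x,\xi_1)+g_1^*(x,\eta_1)\ge c_3\big(|\xi_1|^\alpha+|\eta_1|^{\alpha^*}\big)-2m(x).\tag{2.4}$$

Put $Q_l:=\{q\in Y^*\mid\Lambda^*q=l\}$ and $N:=\ker\Lambda^*$. For $w\in V$ and $q\in Q_l$ we have $\langle\sigma-q,\Lambda(u-w)\rangle=0$. The gap of $(w,q)$ is $D_G(\Lambda w,q)$, and (2.1) gives the error identity

$$D_G(\Lambda w,q)=D_G(\Lambda w,\sigma)+D_G(\Lambda u,q).\tag{2.5}$$

**Definition 1.** An *error density* is a Carathéodory function $\psi(x,\xi,\eta)$ such that

$$|\psi(x,\xi,\eta)|\le C\big(|\xi|^\alpha+|\eta|^{\alpha^*}\big)+m_\psi(x),\qquad m_\psi\in L^1(\Omega).\tag{2.6}$$

The corresponding *error measure* is $\Psi(\xi,\eta):=\int_\Omega\psi(x,\xi,\eta)\,dx$.

Examples are $|\xi-\Lambda v|^\alpha$, its restriction to a subdomain, and $\kappa\cdot\xi$ with $\kappa\in Y^*$. Lower bounds are obtained by passing to $-\psi$.

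**Lemma 2.1.** *For every error density, the function $x\mapsto\sup_{\Gamma_x}\psi$ is measurable and has an integrable lower bound, and*

$$\int_\Omega\sup_{\Gamma_x}\psi\,dx=\sup_{\partial G}\Psi .$$

*Proof.* Let $\pi_1(x),\pi_2(x),\dots$ be the Minty points of a dense sequence in $\mathbb R^n$. They are dense in $\Gamma_x$. Put $\pi_0=(\Lambda u,\sigma)$. For $k\ge1$, consider $\pi_0(x)$ and those $\pi_j(x)$ with $j\le k$ and $|\pi_j(x)|\le k$, and select the first one at which $\psi$ is largest. This defines an element of $\partial G$. The selected values of $\psi$ are at least $\psi(x,\pi_0)$ and increase to $\sup_{\Gamma_x}\psi$ as $k\to\infty$. Monotone convergence gives the inequality $\le$. The opposite inequality is obvious. □

By Young's inequality, the expression in braces in (1.3) is an error density. Hence $\mathcal M_\psi(\lambda,w,q)\in(-\infty,+\infty]$ is defined for all $\lambda\in\mathbb R$, $w\in V$ and $q\in Y^*$.

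Now fix finite-dimensional subspaces $V_0\subset V$ and $N_0\subset N$, and an element $y\in Q_l$. The *trial spaces* are $V_0$ and $Q_0:=y+N_0$.

**Definition 2.** A closed subspace $S\subset Y$ is *compatible* if it contains $\Lambda V_0$ and is annihilated by $N_0$. Problem $\mathcal P_S$ is to minimize $G(\xi)-\langle y,\xi\rangle$ over $S$. We denote by $\Sigma$ the set of solution pairs of all compatible problems. Thus $(\xi,\eta)\in\Sigma$ means that $(\xi,\eta)\in\partial G$, $\xi\in S$, and $\eta-y$ vanishes on $S$, for some compatible $S$.

Problem $\mathcal P$ corresponds to $S=\Lambda V$. Each $\mathcal P_S$ has the form (1.1), and it satisfies Assumption 1 if $n_2=0$. In all these problems the same primal trial functions are admissible, the same dual ones are equilibrated, and they have the same energies. Therefore a bound computed from $g$, $\psi$, $\Lambda V_0$ and $Q_0$ alone, and guaranteed for every problem with these data, is at least $\sup_\Sigma\Psi$.

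Our main theorem states that (1.3) reaches this limit.

**Theorem 2.2.** *Let Assumption 1 hold and let $\psi$ be an error density. Then*

$$\Psi(\Lambda u,\sigma)\le\mathcal M_\psi(\lambda,w,q)\qquad\forall\lambda\in\mathbb R,\ w\in V,\ q\in Q_l.\tag{2.7}$$

*If $V_0\times Q_0$ contains a pair with finite gap and contains no solution pair of Problem $\mathcal P$, then*

$$\inf_{\lambda\in\mathbb R,\ w\in V_0,\ q\in Q_0}\mathcal M_\psi(\lambda,w,q)=\sup_{\Sigma}\Psi.\tag{2.8}$$

*Proof.* Inserting $(\Lambda u,\sigma)$ in (1.3) gives (2.7). The same argument for $\mathcal P_S$ gives the inequality $\ge$ in (2.8). To prove the converse, we may assume that $\nu:=\sup_\Sigma\Psi$ is finite.

*Step 1. Linear multipliers.* Let $E=\mathbb R\times V_0\times N_0$. For $p=(\lambda,z,\tau)\in E$ set

$$k_p(x,\xi,\eta):=(\eta-y)\cdot(\Lambda z-\lambda\xi)+\tau\cdot\xi,\qquad L_\psi(p):=\int_\Omega\sup_{\Gamma_x}(\psi+k_p)\,dx.$$

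Suppose that $\lambda\ne0$, and put $w=z/\lambda$, $q=y+\tau/\lambda$. Then $k_p=\lambda(q-\eta)\cdot(\xi-\Lambda w)+\tau\cdot\Lambda w$. The last term has zero integral, so

$$L_\psi(p)=\mathcal M_\psi(\lambda,w,q).\tag{2.9}$$

For $\pi=(\xi,\eta)\in\partial G$, define $\beta(\pi)\in E^*$ by $\langle\beta(\pi),p\rangle=\int_\Omega k_p(x,\pi)\,dx$. The equation $\beta(\pi)=0$ means that

$$\langle\eta-y,\xi\rangle=0,\qquad\langle\eta-y,\Lambda z\rangle=0\quad\forall z\in V_0,\qquad\langle\tau,\xi\rangle=0\quad\forall\tau\in N_0.$$

These relations hold on $\Sigma$. Conversely, they imply that $S=\Lambda V_0+\mathbb R\xi$ is compatible and that $\pi$ is a solution pair of $\mathcal P_S$. Hence

$$\Sigma=\{\pi\in\partial G\mid\beta(\pi)=0\}.\tag{2.10}$$

*Step 2. If $L_0(p)\le0$, then $p=0$.* Here $L_0$ corresponds to $\psi=0$. The hypothesis implies that $k_p$ is bounded above on $\Gamma_x$ for a.e. $x$. The function $k_p$ is a sum of two terms depending on $(\xi_1,\eta_1)$ and on $(\xi_2,\eta_2)$, so each term is bounded above on its own graph.

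The case $\lambda<0$ is impossible, because (2.4) makes the first term unbounded.

Let $\lambda>0$, and define $w,q$ as in Step 1. At the Minty point with $\xi+\eta=\Lambda w+q$ we have $(q-\eta)\cdot(\xi-\Lambda w)=|\xi-\Lambda w|^2$. Hence the integrand of $\mathcal M_0(\lambda,w,q)$ is nonnegative, and it vanishes only where $(\Lambda w,q)\in\Gamma_x$. By (2.9), $(w,q)$ is a solution pair. This was excluded.

Thus $\lambda=0$. Write $a=\Lambda z(x)$ and $b=\tau(x)$. Then $\eta_i\cdot a_i+b_i\cdot\xi_i$ is bounded above on $\Gamma_x^i$ for $i=1,2$.

If $a_1\ne0$, take $\xi_1=sa_1$ and let $s\to\infty$. By (2.4), $\eta_1\cdot a_1\to\infty$, which forces $a_1\cdot b_1<0$.

For $i=2$, take the Minty point with $\xi_2+\eta_2=s(a_2+b_2)$. By the Lipschitz property,

$$\begin{aligned}\eta_2\cdot a_2+b_2\cdot\xi_2&=\tfrac12(\xi_2+\eta_2)\cdot(a_2+b_2)+\tfrac12(\xi_2-\eta_2)\cdot(b_2-a_2)\\&\ge\tfrac s2|a_2+b_2|\big(|a_2+b_2|-|a_2-b_2|\big)-C(x).\end{aligned}$$

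Letting $s\to\infty$ shows that $a_2\cdot b_2\le0$.

So $\tau\cdot\Lambda z\le0$ a.e., with strict inequality where $\Lambda_1z\ne0$. Since $\langle\tau,\Lambda z\rangle=0$, we get $\Lambda_1z=0$, and $z=0$ by (2.3). Now $b_1\cdot\xi_1$ is bounded above on $\mathbb R^{n_1}$, so $\tau_1=0$. Then $\tau_2$ annihilates the dense range of $\Lambda_2$, and $\tau_2=0$.

*Step 3. Separation.* We claim that

$$\mathcal C:=\{(s,\beta(\pi))\mid\pi\in\partial G,\ s\le\Psi(\pi)\}\subset\mathbb R\times E^*$$

is convex. Let $\pi,\pi'\in\partial G$ and $0<t<1$. The map $T=(\Psi,\beta)$ is given by finitely many integrals. By Lyapunov's theorem [18, Theorem 5.5], a nonatomic measure with values in a finite-dimensional space has convex range. Applied to the difference of the integrands at $\pi$ and $\pi'$, it yields a measurable set $\Omega'$ such that

$$T\big(1_{\Omega'}\pi+1_{\Omega\setminus\Omega'}\pi'\big)=tT(\pi)+(1-t)T(\pi').$$

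The pair on the left belongs to $\partial G$, which proves the claim.

By (2.10), $(\nu,0)$ is a boundary point of $\mathcal C$. Hence there is $(\theta,p)\ne0$ such that

$$\theta s+\langle\beta(\pi),p\rangle\le\theta\nu\qquad\forall\pi\in\partial G,\ s\le\Psi(\pi).$$

Letting $s\to-\infty$ gives $\theta\ge0$. If $\theta=0$, then $p\ne0$ and $L_0(p)\le0$ by Lemma 2.1, contrary to Step 2. We may therefore take $\theta=1$, and Lemma 2.1 gives $L_\psi(p)\le\nu$.

*Step 4. Conclusion.* If the first component of $p$ is nonzero, (2.9) finishes the proof. Otherwise, take $(w_1,q_1)\in V_0\times Q_0$ with finite gap, and put $p_1=(1,w_1,q_1-y)$. Then $L_0(p_1)=P_G(\Lambda w_1,q_1)<\infty$, and for $s>0$,

$$L_\psi(p+sp_1)\le L_\psi(p)+sL_0(p_1)\le\nu+sL_0(p_1).$$

Now (2.9) applies to $p+sp_1$, and we let $s\to0$. □

*Remark 2.2.* The function $L_\psi$ is convex for every $\psi$. The optimal bound is thus the value of a convex program with $1+\dim V_0+\dim N_0$ unknowns. Every value of its objective is a guaranteed bound, so the minimization may be stopped at any stage.

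**2.4. Exactness and consistency.** From now on, for $(\xi,\eta)\in\Gamma_x$ we write

$$\hat\xi:=\xi-\Lambda u(x),\qquad\hat\eta:=\eta-\sigma(x).$$

**Theorem 2.3.** *Let Assumption 1 hold and let $\psi$ be an error density. Suppose that either*

- *(i) $g_1(x,\cdot)$ is strictly convex for a.e. $x$, and $\psi$ depends only on $(x,\xi_1)$, or*
- *(ii) $g_1(x,\cdot)$ is differentiable for a.e. $x$, and $\psi$ depends only on $(x,\eta_1)$.*

*Then*

$$\inf_{\lambda>0,\ w\in V,\ q\in Q_l}\mathcal M_\psi(\lambda,w,q)=\Psi(\Lambda u,\sigma).\tag{2.11}$$

*If, in addition, $n_2=0$, $w_k\to u$ in $V$ and $Q_l\ni q_k\to\sigma$ in $Y^*$, then $\inf_{\lambda>0}\mathcal M_\psi(\lambda,w_k,q_k)\to\Psi(\Lambda u,\sigma)$.*

*Proof.* By monotonicity, $\Gamma_x^2$ contributes zero to $\mathcal M_\psi(\lambda,u,\sigma)$. We therefore work on $\Gamma^1_x$ and omit the index 1. By (2.4), (2.6) and Young's inequality, there is $\lambda_1>0$ such that for $\lambda\ge\lambda_1$,

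$$\psi-\lambda(\eta-q)\cdot(\xi-\Lambda w)\le-|\xi|^\alpha-|\eta|^{\alpha^*}+C_\lambda\big(|\Lambda w|^\alpha+|q|^{\alpha^*}+m+m_\psi\big).\tag{2.12}$$

Fix $x$. The function $\psi-\lambda\hat\xi\cdot\hat\eta$ is nonincreasing in $\lambda$, and its supremum is at least $\psi(x,\Lambda u,\sigma)$. By (2.12) with $\lambda=\lambda_1$, its maximizers for $\lambda\ge\lambda_1$ exist and lie in one compact set. Hence $\lambda\hat\xi\cdot\hat\eta$ stays bounded at the maximizers.

Every limit point of the maximizers as $\lambda\to\infty$ therefore satisfies

$$0=\hat\xi\cdot\hat\eta=D_g(\xi,\sigma)+D_g(\Lambda u,\eta).$$

This gives $\xi=\Lambda u$ in case (i) and $\eta=\sigma$ in case (ii). In both cases the supremum tends to $\psi(x,\Lambda u,\sigma)$. By dominated convergence, $\mathcal M_\psi(\lambda,u,\sigma)\to\Psi(\Lambda u,\sigma)$, and (2.11) follows from (2.7).

Let $n_2=0$ and $\lambda\ge\lambda_1$. The function $(w,q)\mapsto\mathcal M_\psi(\lambda,w,q)+\lambda\langle q,\Lambda w\rangle$ is convex on $V\times Y^*$. By (2.12) it is finite and locally bounded above, hence continuous. The last assertion follows by letting first $k\to\infty$ and then $\lambda\to\infty$. □

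*Remark 2.3.* For $n_2=0$ and strictly convex $g$, the majorant of $\|\Lambda(u-w_k)\|^\alpha$, minimized in $\lambda$, tends to zero. This follows from the theorem and the inequality $|\xi-\Lambda w_k|^\alpha\le2^{\alpha-1}(|\hat\xi|^\alpha+|\Lambda(u-w_k)|^\alpha)$. No forcing functional is needed.

**2.5. Problems with integrands of power type.** We next study how fast the majorant converges.

**Assumption 2.** We have $n_2=0$, and $g(x,\cdot)$ is differentiable with gradient $A=A(x,\cdot)$. There are $\delta\ge0$ and $\nu_2\ge\nu_1>0$ such that, for $\xi\neq\xi'$,

$$\begin{aligned}(A(\xi')-A(\xi))\cdot(\xi'-\xi)&\ge\nu_1(\delta+|\xi|+|\xi'|)^{\alpha-2}|\xi'-\xi|^2,\\|A(\xi')-A(\xi)|&\le\nu_2(\delta+|\xi|+|\xi'|)^{\alpha-2}|\xi'-\xi|.\end{aligned}$$

For $\alpha=2$ the value of $\delta$ plays no role, and we take $\delta=1$. The map $A$ is a homeomorphism of $\mathbb R^n$. In this subsection, $C$ and the constants implied by $\simeq$ depend only on $\alpha,\nu_1,\nu_2$. Put

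$$\varphi_a(s):=(a+s)^{\alpha-2}s^2,\qquad\bar\varphi_a(s):=(a^{\alpha-1}+s)^{\alpha^*-2}s^2,\qquad W(\xi):=(\delta+|\xi|)^{\frac{\alpha-2}2}\xi .$$

For two points $(\xi,\eta)$, $(\xi',\eta')$ of $\Gamma_x$ and $a=\delta+|\xi|$, we have the familiar equivalences

$$(\eta'-\eta)\cdot(\xi'-\xi)\simeq D_g(\xi',\eta)\simeq D_g(\xi,\eta')\simeq\varphi_a(|\xi'-\xi|)\simeq\bar\varphi_a(|\eta'-\eta|)\simeq|W(\xi')-W(\xi)|^2.\tag{2.13}$$

Indeed, let $s=|\xi'-\xi|$. Then $\delta+|\xi|+|\xi'|\simeq a+s$, $|\eta'-\eta|\simeq(a+s)^{\alpha-2}s$ and $a^{\alpha-1}+|\eta'-\eta|\simeq(a+s)^{\alpha-1}$. The bounds for $D_g$ follow by integration along the segment $[\xi,\xi']$. The relation $|W(\xi')-W(\xi)|^2\simeq\varphi_a(s)$ does not involve $g$; see [7].

Henceforth $a=a(x):=\delta+|\Lambda u(x)|$ and $Z:=\{a=0\}$. For $\zeta,\zeta^*\in\mathbb R^n$ define

$$\rho(\zeta,\zeta^*):=\varphi_a(|\zeta|)+\bar\varphi_a(|\zeta^*|),\qquad K(\zeta,\zeta^*):=\sup_{\Gamma_x}\big\{\zeta^*\cdot\hat\xi+\zeta\cdot\hat\eta-\hat\xi\cdot\hat\eta\big\}.$$

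The functions $\varphi_a$ and $\bar\varphi_a$ are increasing and doubling, uniformly in $a$. Hence $\rho$ satisfies the triangle inequality up to a factor $C$. The function $K$ is convex and equals $P_g(\Lambda u+\zeta,\sigma+\zeta^*)+\zeta\cdot\zeta^*$. By (2.1) and (2.13),

$$0\le K(\zeta,\zeta^*)\le D_g(\Lambda u+\zeta,\sigma)+D_g(\Lambda u,\sigma+\zeta^*)\le C\rho(\zeta,\zeta^*).\tag{2.14}$$

Consider a linear output $\ell(v)=\langle\kappa,\Lambda v\rangle$ with $\kappa\in Y^*$. By (2.3), every $\ell\in V^*$ has this form. For $t\ne0$, let $(v_t,y_t)\in V\times Q_{l+t\ell}$ approximate the solution pair for the load $l+t\ell$. We combine the primal approximation for one load with the flux for the opposite perturbation:

$$U_t:=\ell(v_{-t})+\frac1t\int_\Omega P_g(\Lambda v_{-t},y_t)\,dx.\tag{2.15}$$

For $t>0$ this equals $\mathcal M_\psi(1/t,v_{-t},y_t-t\kappa)$ with $\psi=\kappa\cdot\xi$. Since $\Lambda^*(y_t-\sigma)=t\ell$, for both signs of $t$ we have

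$$t\,(U_t-\ell(u))=\int_\Omega K\big(\Lambda(v_{-t}-u),\,y_t-\sigma\big)\,dx\ge0.\tag{2.16}$$

**Theorem 2.4.** *Let Assumptions 1 and 2 hold, and let $A(x,\cdot)$ be differentiable at $\Lambda u(x)$ for a.e. $x\notin Z$. If $\alpha>2$, assume also that*

$$\kappa=0\ \text{ a.e. on }Z,\qquad\int_{\Omega\setminus Z}a^{2-\alpha}|\kappa|^2\,dx<\infty.\tag{2.17}$$

*Then there is a function $\omega$, independent of the approximations, with $\omega(t)\to0$ as $t\to0$ and with the following property. If $0<t\le1$ and $D_G(\Lambda v_{\pm t},y_{\pm t})\le\varepsilon^2$, then*

$$U_{-t}\le\ell(u)\le U_t,\qquad U_t-U_{-t}\le C\frac{\varepsilon^2}t+t\,\omega(t).\tag{2.18}$$

*For a suitable choice $t=t(\varepsilon)$, the last bound is $o(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* The enclosure follows from (2.16). Outside $Z$, put $B=A'(\Lambda u)$. This matrix is symmetric, and its eigenvalues are comparable with $a^{\alpha-2}$. On $Z$, the symbols $B$ and $B^{-1}$ both denote zero. Let $\mathcal H$ be the Hilbert space of fields $\zeta$ that vanish on $Z$ and satisfy $\|\zeta\|_{\mathcal H}^2:=\int_\Omega B\zeta\cdot\zeta\,dx<\infty$.

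*Step 1. An approximate adjoint pair.* Fix $\gamma>0$. We construct $b\in\Lambda V$ and $b^*\in\kappa+N$ such that

$$\int_\Omega d\,dx\le\gamma,\qquad d:=B^{-1}(b^*-Bb)\cdot(b^*-Bb).\tag{2.19}$$

Moreover, $b\in\mathcal H$ if $\alpha\le2$, and $b^*\in B\mathcal H$ if $\alpha>2$.

Let $\alpha\le2$. By Hölder's inequality, $\mathcal H$ embeds continuously in $Y$. By duality, $B^{-1}Y^*\subset\mathcal H$. A field in $\mathcal H$ that is orthogonal to $B^{-1}N$ is annihilated by $N$, so it belongs to the closed subspace $\Lambda V$. Orthogonal decomposition in $\mathcal H$ gives

$$B^{-1}\kappa=b+\lim_jB^{-1}\tau_j,\qquad b\in\mathcal H\cap\Lambda V,\quad\tau_j\in N.$$

We take $b^*=\kappa-\tau_j$ with $j$ large.

Let $\alpha>2$. Now multiplication by $1_{\Omega\setminus Z}$ maps $Y$ continuously into $\mathcal H$, and $B\mathcal H\subset Y^*$. If $\zeta\in\mathcal H$ is orthogonal to $1_{\Omega\setminus Z}\Lambda V$, then $B\zeta\in N$. By (2.17), $\kappa\in B\mathcal H$. Hence

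$$B^{-1}\kappa=\zeta+\lim_j1_{\Omega\setminus Z}\Lambda z_j,\qquad B\zeta\in N,\quad z_j\in V.$$

We take $b^*=\kappa-B\zeta$, and $b=\Lambda z_j$ with $j$ large.

*Step 2. Linearization.* For $0<|t|\le2$, the function $t^{-2}\rho(tb,tb^*)$ is bounded by

$$C\big(Bb\cdot b+a^\alpha+|b^*|^{\alpha^*}\big)\ \text{ if }\alpha\le2,\qquad C\big(B^{-1}b^*\cdot b^*+a^\alpha+|b|^\alpha\big)\ \text{ if }\alpha>2.$$

These bounds are integrable. On $Z$ the function equals $|t|^{\alpha^*-2}|b^*|^{\alpha^*}$ if $\alpha<2$, and $|t|^{\alpha-2}|b|^\alpha$ if $\alpha>2$. It therefore tends to zero on $Z$ as $t\to0$. For $\alpha=2$ the set $Z$ is empty.

Put $\xi_t=\Lambda u+tb$ and $\eta_t=\sigma+tb^*$. By (2.13) and (2.14), both $K(-tb,tb^*)$ and $D_g(\xi_t,\eta_t)$ are at most $C\rho(tb,tb^*)$.

Fix a point $x\notin Z$ at which $B$ exists. In the supremum defining $K(-tb,tb^*)$, only points with a nonnegative value matter. Such points satisfy

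$$\frac{\nu_1}{\nu_2}|\hat\xi||\hat\eta|\le\hat\xi\cdot\hat\eta\le|t|\big(|b^*||\hat\xi|+|b||\hat\eta|\big).$$

Thus $|\hat\xi|\le C|tb|$ or $|\hat\eta|\le C|tb^*|$. Since $a>0$, in either case $\hat\xi=O(t)$ and $\hat\eta=B\hat\xi+o(t)$, uniformly over these points. Consequently,

$$K(-tb,tb^*)\le\sup_{\hat\xi}\big\{t(b^*-Bb)\cdot\hat\xi-B\hat\xi\cdot\hat\xi\big\}+o(t^2)=\tfrac14t^2d+o(t^2).$$

Also $\eta_t-A(\xi_t)=t(b^*-Bb)+o(t)$, so (2.13) gives $D_g(\xi_t,\eta_t)\le Ct^2d+o(t^2)$. The reverse Fatou lemma and (2.19) now yield

$$\limsup_{t\to0}\frac1{t^2}\Big(\int_\Omega K(-2tb,2tb^*)\,dx+D_G(\xi_t,\eta_t)\Big)\le C\gamma.\tag{2.20}$$

*Step 3. Comparison with the computed pairs.* Let $t$ have either sign. Put $\bar W=W\circ A^{-1}$ and

$$f_t:=|W(\Lambda v_t)-W(\xi_t)|^2+|\bar W(y_t)-\bar W(\eta_t)|^2.$$

Both $(\Lambda v_t,y_t)$ and $(\xi_t,\eta_t)$ belong to $\Lambda V\times Q_{l+t\ell}$. We compare each with the exact solution for the load $l+t\ell$, using (2.5) and (2.13). The triangle inequality gives

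$$\int_\Omega f_t\,dx\le C\big(\varepsilon^2+D_G(\xi_t,\eta_t)\big).$$

Set $r_t=\Lambda v_t-\xi_t$, $r_t^*=y_t-\eta_t$ and

$$\Omega_t:=\big\{x\notin Z\ \big|\ |\xi_t-\Lambda u|+|A^{-1}(\eta_t)-\Lambda u|\le a/2\big\}.$$

On $\Omega_t$, the numbers $\delta+|\xi_t|$ and $\delta+|A^{-1}(\eta_t)|$ are comparable with $a$. There, (2.13) gives $\rho(r_t,r_t^*)\le Cf_t$. On all of $\Omega$, (2.13) and the triangle inequality give

$$\rho(r_t,r_t^*)\le C\rho\big(\Lambda(v_t-u),y_t-\sigma\big)+C\rho(tb,tb^*)\le Cf_t+C\rho(tb,tb^*).$$

Therefore

$$\int_\Omega\rho(r_t,r_t^*)\,dx\le C\Big(\varepsilon^2+D_G(\xi_t,\eta_t)+\int_{\Omega\setminus\Omega_t}\rho(tb,tb^*)\,dx\Big).\tag{2.21}$$

Almost every $x\notin Z$ belongs to $\Omega_t$ for small $|t|$. By the first paragraph of Step 2 and dominated convergence, the last integral is $o(t^2)$.

*Step 4. Conclusion.* We have $\Lambda(v_{-t}-u)=-tb+r_{-t}$ and $y_t-\sigma=tb^*+r_t^*$. By convexity of $K$ and (2.14), the integrand in (2.16) is at most

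$$\tfrac12K(-2tb,2tb^*)+C\rho(r_{-t},r^*_{-t})+C\rho(r_t,r_t^*).$$

Add (2.16) for $t$ and $-t$, and use (2.20) and (2.21). The result is

$$t(U_t-U_{-t})\le C\varepsilon^2+t^2\omega_\gamma(t),\qquad\limsup_{t\to0}\omega_\gamma(t)\le C\gamma.$$

Here $\omega_\gamma\ge0$ does not depend on the approximations, and $C$ does not depend on $\gamma$. Hence (2.18) holds with $\omega=\inf_\gamma\omega_\gamma$.

For $t=M\varepsilon$, the bound in (2.18) divided by $\varepsilon$ tends to $C/M$. Since $M$ is arbitrary, its infimum over $t$ is $o(\varepsilon)$. □

Explicit rates follow when more is known about the adjoint pair. The next theorem also covers nonlinear error measures.

**Theorem 2.5.** *Let Assumptions 1 and 2 hold and let $\psi$ be an error density. Suppose that $\kappa\in Y^*$, $\lambda_0\ge0$, $z\in V$, $\tau\in N$ and a measurable function $\vartheta\ge0$ satisfy, on $\Gamma_x$ for a.e. $x$,*

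$$\psi(x,\xi,\eta)-\psi(x,\Lambda u,\sigma)\le\kappa\cdot\hat\xi+\lambda_0\,\hat\xi\cdot\hat\eta,\qquad(\kappa-\tau)\cdot\hat\xi-\Lambda z\cdot\hat\eta\le\vartheta\,\hat\xi\cdot\hat\eta.\tag{2.22}$$

*Then for all $\lambda>2\lambda_0$, $w\in V$ and $q\in Q_l$,*

$$\begin{aligned}\mathcal M_\psi(\lambda,w,q)-\Psi(\Lambda u,\sigma)\le{}&C\lambda\int_\Omega\rho\Big(\Lambda\big(w-u+\tfrac z\lambda\big),\,q-\sigma+\tfrac\tau\lambda\Big)dx\\&+C\lambda\int_{\{4\vartheta>\lambda\}}\rho\Big(\frac{\Lambda z}\lambda,\frac{\kappa-\tau}\lambda\Big)dx.\end{aligned}\tag{2.23}$$

*Proof.* Since $\langle\sigma-q,\Lambda(u-w)\rangle=0$, the left-hand side is the integral of the supremum over $\Gamma_x$ of

$$\psi(x,\xi,\eta)-\psi(x,\Lambda u,\sigma)+\lambda(q-\sigma)\cdot\hat\xi+\lambda\Lambda(w-u)\cdot\hat\eta-\lambda\hat\xi\cdot\hat\eta .$$

Let $(\zeta,\zeta^*)$ be the argument of $\rho$ in the first integral of (2.23). By (2.22), the expression above is at most

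$$\Big[(\kappa-\tau)\cdot\hat\xi-\Lambda z\cdot\hat\eta-\tfrac\lambda4\hat\xi\cdot\hat\eta\Big]+\lambda\Big[\zeta^*\cdot\hat\xi+\zeta\cdot\hat\eta-\tfrac14\hat\xi\cdot\hat\eta\Big].$$

The first term is nonpositive where $4\vartheta\le\lambda$. Elsewhere it is at most $\frac\lambda4K(-4\Lambda z/\lambda,4(\kappa-\tau)/\lambda)$. The second term is at most $\frac\lambda4K(4\zeta,4\zeta^*)$. It remains to apply (2.14). □

## 3. EXAMPLES

Unless stated otherwise, $\Omega$ is a bounded Lipschitz domain, $V=W_0^{1,\alpha}(\Omega)$ and $\Lambda=\nabla$.

**3.1. Example 1.** Let $g=\frac12|\xi|^2$ and $\psi=\kappa\cdot\xi$. For $\lambda>0$, completing the square gives

$$\mathcal M_\psi(\lambda,w,q)=\Big\langle\kappa,\frac{\nabla w+q}2\Big\rangle+\frac\lambda4\|\nabla w-q\|^2+\frac1{4\lambda}\|\kappa\|^2 .$$

Minimization in $\lambda$ yields the bound furnished by the Prager–Synge hypercircle [15]. The set $\Sigma$ is a nonlinear counterpart of this hypercircle.

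**3.2. Example 2.** Let Assumptions 1 and 2 hold with $\alpha=2$, and let $A'$ be Lipschitz continuous with constant $L$. The error identity leads to $\|\nabla e\|^2\le2\nu_1^{-1}D_G(\nabla v,q)$. Even for $q=\sigma$, this can overestimate $\|\nabla e\|^2$ by a factor up to $\nu_2/\nu_1$. By Theorem 2.3, the majorant with $\psi=|\xi-\nabla v|^2$ has infimum exactly $\|\nabla e\|^2$.

To quantify this, put $\kappa=-2\nabla e$ and $B=A'(\nabla u)$, and define $z\in V$ by the condition $\tau:=\kappa-B\nabla z\in N$. Then (2.22) holds with $\lambda_0=1/\nu_1$ and $\vartheta=L|\nabla z|/(2\nu_1)$. If $\nabla z$ is bounded, then for every sufficiently large $\lambda$,

$$0\le\mathcal M_\psi(\lambda,w,q)-\|\nabla e\|^2\le C\lambda\Big(\big\|\nabla\big(w-u+\tfrac z\lambda\big)\big\|^2+\big\|q-\sigma+\tfrac\tau\lambda\big\|^2\Big).$$

In this case the exact value is attained, and it is approached quadratically, as in the linear theory.

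**3.3. Example 3.** Let $g=\frac1\alpha|\xi|^\alpha$ with $\alpha\ne2$, so that $\delta=0$. For $\alpha<2$, Theorem 2.4 applies to all $l,\ell\in V^*$.

For $\alpha>2$, consider the torsion problem $\langle l,v\rangle=\int_\Omega v\,dx$ in a smooth domain of dimension at least two. By [6], $Z$ is a null set and $|\nabla u|^{-(\alpha-1)s}\in L^1(\Omega)$ for every $s<1$. Hence (2.17) holds for every bounded $\kappa$. This covers the mean value of $u$ over any subdomain.

The next two propositions concern the same integrand, a general operator $\Lambda$ satisfying (2.3), and $\psi=\kappa\cdot\xi$. As before, $B=A'(\Lambda u)$.

**Proposition 3.1.** *Let $Z$ be a null set, and let $z\in V$ and $\tau\in N$ satisfy $B\Lambda z=\kappa-\tau$. Suppose that $|\Lambda z|/a\in L^r(\Omega,a^\alpha dx)$, where $\max\{\alpha,\alpha^*\}\le r\le\infty$. Let $v,z_0\in V_0$, $y_0\in Q_0$ and $\tau_0\in N_0$ satisfy*

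$$D_G(\Lambda v,y_0)+\int_\Omega\rho\big(\Lambda(z-z_0),\tau-\tau_0\big)\,dx\le\varepsilon^2,\qquad0<\varepsilon\le1.$$

*Then the infimum in (2.8) exceeds $\ell(u)$ by at most $C\varepsilon^{2-2/r}$, where $C$ is independent of $\varepsilon$ and of the trial spaces.*

*Proof.* We have $|\hat\eta-B\hat\xi|\le Ca^{-1}\hat\xi\cdot\hat\eta$. For $|\hat\xi|\le a/2$ this follows from Taylor's formula and (2.13). For $|\hat\xi|>a/2$, both $|\hat\eta|$ and $|B\hat\xi|$ are at most $C|\hat\xi|^\alpha/a$. Hence (2.22) holds with $\lambda_0=0$ and $\vartheta=C|\Lambda z|/a$.

Take $\lambda\ge1$, $w=v-z_0/\lambda$ and $q=y_0-\tau_0/\lambda$. By (2.5) and (2.13), the first term in (2.23) is at most $C\lambda\varepsilon^2$. If $r=\infty$, the second term vanishes for a fixed large $\lambda$.

Let $r<\infty$ and $s=|\Lambda z|/(\lambda a)$. On $\{4\vartheta>\lambda\}$, $s$ is bounded below by a positive constant. The second integrand is therefore at most $Ca^\alpha(s^\alpha+s^{\alpha^*})\le Ca^\alpha s^r$, and the second term is at most $C\lambda^{1-r}$. Choose $\lambda=\varepsilon^{-2/r}$. □

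**Proposition 3.2.** *For $1<\alpha<2$ and $\alpha^*\le r<\infty$, the exponent $2-2/r$ in Proposition 3.1 cannot be increased.*

*Proof.* Fix $r_0>r$ and put $\mu=1/(r_0-\alpha^*)$. Take $\Omega=(0,3)$, $n=1$, $V=Y$ and $\Lambda=I$, so that $N=\{0\}$. Let $l=\sigma$ equal $x^\mu$ on $(0,1)$ and $1$ elsewhere, and let $\kappa=1_{(0,1)}$. Then $u=\sigma^{\alpha^*-1}$ and $z=\kappa/B$. The function $a^{\alpha-r}|z|^r$ is a multiple of $\kappa\sigma^{\alpha^*-r}$, which is integrable.

For small $\varepsilon$, let $v$ equal $u$, $1+\varepsilon$ and $1-\varepsilon$ on the three consecutive unit intervals. Put $V_0=\operatorname{span}\{v,z\}$. The hypotheses of Proposition 3.1 hold with $C\varepsilon$ in place of $\varepsilon$.

For $\lambda\le0$ the majorant is infinite. For $\lambda=1/t>0$,

$$\mathcal M_\psi(\lambda,w,\sigma)-\ell(u)=\lambda\int_\Omega K(w-u,t\kappa)\,dx.$$

Every $w\in V_0$ satisfies $|w-u|\ge\varepsilon$ on $(1,2)$ or on $(2,3)$. On that interval, the choice $\hat\xi=\frac\varepsilon2\operatorname{sign}(w-u)$ shows that $K\ge c\varepsilon^2$.

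On $(0,1)$, consider the two points of $\Gamma_x$ with $\hat\eta=t/2$ and $\hat\eta=-\theta t$. Average the expression defining $K$ over them, with weights proportional to $\theta$ and $1/2$. The term $(w-u)\hat\eta$ cancels. For $\sigma=0$ the average would be

$$t^{\alpha^*}\,\frac{2^{-\alpha^*}\theta-\frac12(1+\theta)\theta^{\alpha^*-1}}{\theta+1/2}.$$

Since $\alpha^*>2$, this is positive for a small fixed $\theta>0$. By continuity and homogeneity, $K\ge ct^{\alpha^*}$ on the part of $(0,1)$ where $\sigma\le ct$. Altogether,

$$\mathcal M_\psi(\lambda,w,\sigma)-\ell(u)\ge c\lambda\varepsilon^2+c\min\{1,\lambda^{1-r_0}\}\ge c\,\varepsilon^{2-2/r_0}.$$

The number $r_0>r$ was arbitrary. □

By Theorem 2.2, this lower bound applies to every guaranteed estimate based on the same information.

**3.4. Example 4.** For the obstacle problem $v\ge\phi$ with load $f\in L^{\alpha^*}(\Omega)$, take $\Lambda v=(\nabla v,v)$, and let $g_2(x,\cdot)$ be the indicator function of $[\phi(x),\infty)$. Assumption 1 holds if $g_1$ satisfies (2.3) and there is a solution whose contact multiplier belongs to $L^{\alpha^*}(\Omega)$.

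The condition $q\in Q_l$ reads $q_2=f+\operatorname{div}q_1$. Let $\lambda>0$, and let $\psi$ be independent of $(\xi_2,\eta_2)$. The second graph contributes $\lambda\int_\Omega|q_2|(w-\phi)\,dx$ to (1.3) if $w\ge\phi$ and $q_2\le0$, and $+\infty$ otherwise. Theorem 2.2 applies. So does (2.11), if $g_1$ is strictly convex and $\psi=\psi(x,\xi_1)$.

## 4. CONNECTION WITH OTHER METHODS

**4.1. Estimates based on the duality gap.** Theorem 2.1 recovers (1.2) for $\lambda=1$ and $w=v$. More generally, consider a bound of type (A), (B) or (C) that uses only the integrand and conforming and equilibrated trial functions. Under the hypotheses of Theorem 2.2, it cannot be smaller than (2.8).

The gain in Theorem 2.4 disappears if $P_g$ is replaced by $D_g$ in (2.15), which amounts to using a difference quotient of energy bounds. To see this, let $0<t\le1$, and let $(u_t,\sigma_t)$ be the solution pair for $J_t=J-t\ell$. By (2.1) and (2.5), for any $w\in V$,

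$$\ell(w)+\tfrac1tD_G(\Lambda w,y_t)-\ell(u)=\tfrac1t\big[D_G(\Lambda w,\sigma)+D_G(\Lambda u,\sigma_t)+D_G(\Lambda u_t,y_t)\big].$$

Suppose that some $z\in V$ satisfies $\ell(z)>0$ and $J(u+sz)-J(u)\le Cs^2$ for $0<s\le1$. Taking $s$ to be a small multiple of $t$ gives

$$D_G(\Lambda u,\sigma_t)=J_t(u)-J_t(u_t)\ge st\,\ell(z)-Cs^2\ge ct^2.$$

The overestimation is then at least $2\big(c\,D_G(\Lambda u_t,y_t)\big)^{1/2}$. For every $t\in(0,1]$, it is thus at least of the order of the square root of the dual energy error.

**4.2. Estimates with a residual term.** As in [16, Theorem 2.3], exact equilibration can be avoided. Let $q\in Y^*$, and suppose that $\langle l-\Lambda^*q,v\rangle\le R\|\Lambda v\|$ for all $v\in V$. Then $\langle\sigma-q,\Lambda(u-w)\rangle\le R\|\Lambda(u-w)\|$. For $\lambda,s>0$, Young's inequality gives

$$\Psi(\Lambda u,\sigma)\le\mathcal M_{\psi_s}(\lambda,w,q)+\frac{s^{1-\alpha^*}}{\alpha^*}(\lambda R)^{\alpha^*},\qquad\psi_s:=\psi+\frac s\alpha|\xi-\Lambda w|^\alpha .$$

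This requires no differentiability of $G^*$. We do not claim optimality for this variant.

**4.3. Bounds for outputs and relaxation methods.** Correcting an output by an adjoint solution and bounding the remainder is an established technique [2, 13, 12]. Theorem 2.5 uses this idea to analyze (1.3), but the majorant itself contains no Lipschitz or stability constants. Theorem 2.4 also covers degenerate and singular linearizations, and it does not require the adjoint problem to be solvable in $V$.

The relaxations in [5] bound the minimal value of a variational problem. In (1.3) the pointwise optimization is restricted to the constitutive graph, and the bounded quantity is a general integral functional of the solution.

**4.4. Concluding remarks.** The optimality in Theorem 2.2 is relative to the information in Definition 2. Additional knowledge about $\Lambda$, such as a Poincaré constant, a maximum principle or a regularity estimate, may permit better bounds. The example in Proposition 3.2 has $\Lambda=I$, so it does not establish sharpness for a particular differential operator.

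Evaluating (1.3) requires a maximization in $n$ variables at each point, and this maximization need not be concave. Any upper bound for the supremum and for the integral preserves the guarantee (2.7). We have not studied the cost of this evaluation.
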